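\documentclass[a4paper]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}

\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Sharp long-time regularity estimates for the semi-groups of stochastic gradient descent and online principal component analysis with small steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
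\maketitle

\begin{abstract}
We determine how fast the Markov semigroups of stochastic gradient descent (SGD) and online principal component analysis (PCA) lose regularity. Consider a smooth confining loss $f$ with finitely many samples, whose gradient noise is nondegenerate at the strict saddles. As the step size $\eta$ tends to zero, the long-time growth rate of the operator norm of the semigroup on $C^s$ converges to the positive part of $\max_z(s\alpha(z)-\beta(z))$. Here $z$ runs over the critical points, $\alpha(z)$ is the largest eigenvalue of $-\nabla^2f(z)$, and $\beta(z)$ is the sum of its positive eigenvalues. No convexity or Morse condition is needed. For online PCA with bounded nondegenerate data, a spectral gap and small $\eta$, the supremum of this norm over all times has exact order $\eta^{-s/2}$ for each $0<s<1$. For finite data sets it is infinite for each $s>1$.
\end{abstract}

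\section{Introduction}
Stochastic gradient descent (SGD) and online principal component analysis (PCA) with a constant step size $\eta$ are Markov chains, and many error estimates for them rest on the regularity of their semigroups $\{S^n\}$. Feng, Li and Liu \cite{fll} proved that both semigroups preserve $C^k$ for $n\eta\le T$, with a constant of the form $e^{CT}$, and derived diffusion approximations from this property. A finite-time estimate for several principal components is in \cite{liuliu}. The uniform-in-time results of \cite{fglll,liwang,bde} assume strong convexity, and without it the argument of \cite{liwang} reaches times of order $\log(1/\eta)$. Online PCA is also a product of random matrices. Under strong irreducibility and proximality, that theory gives a uniform-in-time $C^s$ bound on projective space for sufficiently small $s$ \cite{lepage}, and H\"older regularity of the stationary law with some exponent \cite{guivarch}. Gaussian fluctuations of that law for $2\times2$ matrices near the identity are studied in \cite{dsb}. To our knowledge, neither the true growth rate of the constant in \cite{fll} nor the range of $s$ for which it stays bounded was known.

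In this paper, we answer both questions for small steps, except at the critical value of $s$. In Section \ref{sec:sgd} we consider smooth confining losses whose noise is nondegenerate at the strict saddles. For finitely many samples we prove matching upper and lower bounds, which give
\[
\lim_{\eta\to0}\lim_{n\to\infty}\frac{1}{n\eta}\log\|S^n\|_{C^s\to C^s}
=\max\Big\{0,\ \max_{\nabla f(z)=0}\big(s\alpha(z)-\beta(z)\big)\Big\},
\]
with $\alpha$ and $\beta$ as in the abstract. Without noise, a saddle produces the rate $s\alpha$. The noise of a finite training set lowers this by exactly $\beta$, whatever its amplitude. In Section \ref{sec:pca} we consider online PCA with bounded nondegenerate data and a spectral gap. Every H\"older exponent $s<1$ is preserved for all time, with a constant of sharp order $\eta^{-s/2}$, while for finite data sets no exponent $s>1$ is preserved. We deduce an anti-concentration bound for the randomly initialized algorithm, valid at all times and all scales.

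Several ingredients have precedents. For diffusions with small elliptic noise, $\beta$ is the known cost per unit time of staying near a hyperbolic point \cite{kifer,dgm}. The link between H\"older spectra and growth of derivatives is classical for transfer operators \cite{gl}, and our Lemma \ref{lmm:norm}(i) is an inequality of Doeblin--Fortet type, as in \cite{lepage}. In random complex dynamics, Sumi \cite{sumi} observed that a Markov operator can be stable in weak H\"older norms and unstable in stronger ones. Our noise may take only two values and has no smoothing effect, and our critical points may be degenerate. We therefore work directly with super- and subsolutions for the discrete chain.

\section{Regularity of the semigroups from SGD}\label{sec:sgd}
Let $f(x)=\bbE f(x;\xi)$ with $\xi\sim\nu$, and consider
\begin{gather}\label{eq:sgd}
x_{n+1}=F_{\xi_n}(x_n):=x_n-\eta\nabla f(x_n;\xi_n),
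\end{gather}
where $\xi_n\sim\nu$ are i.i.d.

\begin{assumption}\label{ass:smooth}
There is a closed ball $M\subset\bbR^d$ centered at the origin such that $\sup_\xi\|f(\cdot;\xi)\|_{C^k(M)}<\infty$ for every $k$, and $x\cdot\nabla f(x;\xi)\ge\delta_0>0$ for all $x\in\partial M$ and all $\xi$.
\end{assumption}

Near $\partial M$ we have $|F_\xi(x)|^2\le|x|^2-\eta\delta_0+C\eta^2$. Hence $F_\xi(M)\subset M$ for small $\eta$, as in \cite[Theorem 2.1(iv)]{fll}, and $f$ has no critical point on $\partial M$. Apart from these two facts, we use \eqref{eq:sgd} only through
\begin{gather}\label{eq:structure}
F_\xi(x)=x+\eta h(x;\xi)+\eta^2R_\eta(x;\xi),\qquad \bbE h=-\nabla f,
\end{gather}
where $h$ and $R_\eta$ are bounded in each $C^k(M)$, uniformly in $\xi$ and $\eta$. For SGD, $h=-\nabla f(\cdot;\xi)$ and $R_\eta=0$. The proofs apply equally to maps \eqref{eq:structure} of $M=\bbS^{d-1}$, with the intrinsic gradient and Hessian and with tangent vectors $v$. Constants $c,C>0$ may change from line to line, and never depend on $\eta$ or $n$.

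\subsection{The semi-group and its growth rate}
Let $S\varphi(x)=\bbE\varphi(F_\xi(x))$, which is a contraction in the supremum norm. For integer $s$, the space $C^s(M)$ has its usual meaning. For other $s>0$, it consists of the $C^{\lfloor s\rfloor}$ functions whose top derivatives are H\"older continuous with exponent $s-\lfloor s\rfloor$. We write $\|S^n\|_s$ for the operator norm on $C^s(M)$. This is the best constant, at step $n$, in the regularity estimate of \cite{fll} on $M$.

Put $A(x)=-\nabla^2f(x)$. Let $\alpha(x)$ be its largest eigenvalue and $\beta(x)$ the sum of its positive eigenvalues, counted with multiplicity. Define
\begin{gather}
\gamma(s)=\max_{z\in M:\ \nabla f(z)=0}\big(s\alpha(z)-\beta(z)\big).
\end{gather}
A critical point with $\alpha(z)>0$ is called a strict saddle. This includes nondegenerate local maxima.

\begin{assumption}\label{ass:noise}
If $z$ is a strict saddle and $e$ is an eigenvector of $A(z)$ with nonnegative eigenvalue, then $\bbE(e\cdot h(z;\xi))^2>0$.
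\end{assumption}

This condition allows a noise covariance of rank one, and it requires nothing at minima.

\begin{theorem}\label{thm:sgd}
Suppose Assumptions \ref{ass:smooth} and \ref{ass:noise} hold. Let $\ell=\log(1/\eta)$ if $f$ has finitely many critical points in $M$, and $\ell=\log^2(1/\eta)$ otherwise. Fix $s>0$ and $\eps>0$. There exist $\eta_0,c,C>0$ such that the following hold, with $\eta\le\eta_0$ and $n\ge0$.
\begin{enumerate}[(i)]
\item (Upper bound) $\|S^n\|_s\le e^{C\ell}\big(1+e^{(\gamma(s)+\eps)n\eta}\big)$.

\item (Lower bound) If $\nu$ has finite support, then $\|S^n\|_s\ge c\,e^{(\gamma(s)-\eps)n\eta}$, and
\begin{gather}\label{eq:rate}
\lim_{\eta\to0}\lim_{n\to\infty}\frac1{n\eta}\log\|S^n\|_s=\max\{\gamma(s),0\}.
\end{gather}

\item (Threshold) Suppose that every critical point is a nondegenerate minimum or a strict saddle, and that there is at least one strict saddle. Put
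\[
s_*=\min_{z\ \text{strict saddle}}\beta(z)/\alpha(z)\ge1.
\]
If $s<s_*$, then $\sup_n\|S^n\|_s\le e^{C\ell}$. If $s>s_*$ and $\nu$ has finite support, then $\|S^n\|_s\ge c\,e^{cn\eta}$.
\end{enumerate}
\end{theorem}

\subsection{The linearized chain}
Let $X_n=F_{\xi_{n-1}}\circ\dots\circ F_{\xi_0}$, let $J_n(x)=DX_n(x)$, and put
\[
Z_n=\sup_{x\in M,\ |v|=1}\bbE|J_n(x)v|^s.
\]
The first lemma reduces the theorem to estimates for these moments.

\begin{lemma}\label{lmm:norm}
\begin{enumerate}[(i)]
\item For all $0<\tau<1$ and $\varphi\in C^s(M)$,
\[
\|S^n\varphi\|_{C^s}\le(CZ_n+\tau)\|\varphi\|_{C^s}+C(e^{n\eta}/\tau)^{C}\|\varphi\|_\infty.
\]
\item If $\nu$ has finite support, then $\|S^n\|_s\ge c\,\bbE|J_n(x)v|^s$ for all $x\in M\setminus\partial M$ and $|v|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). See Appendix \ref{app:norm}.

(ii). Let $Y$ be the finite set of values of $X_n(x)$. Fix a smooth $\chi$ supported in the unit ball of $\bbR^d$ and equal to $1$ near $0$. Choose $\rho\le1$ so that distinct points of $Y$ are at least $4\rho$ apart, and set
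\[
\varphi(x')=\sum_{y\in Y}|x'-y|^s\chi\big((x'-y)/\rho\big).
\]
By scaling, $\varphi$ is bounded in $C^s$ (in $W^{s,\infty}$ if $s$ is an integer), independently of $\rho$ and $Y$. Mollifying $\varphi$, we see that $S^n\varphi$ is a uniform limit of functions whose $C^s$ norms are at most $C\|S^n\|_s$.

Let $g(t)$ be the value of $S^n\varphi$ at time $t$ on the geodesic from $x$ with velocity $v$. Apply Taylor's theorem to the approximating functions and pass to the limit along a subsequence. This gives a polynomial $p$ of degree less than $s$ with
\[
|g(t)-p(t)|\le C\|S^n\|_s\,t^s\quad\text{for small }t>0.
\]
On the other hand, the definition of $\varphi$ gives $g(t)=t^s\big(\bbE|J_n(x)v|^s+o(1)\big)$ as $t\downarrow0$. Thus $p(t)=O(t^s)$, so $p=0$ and the claim follows.
\end{proof}

We will bound $Z_n$ using weights that vary on the scale $\sqrt\eta$. The next lemma computes the effect of one step on such a weight.

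\begin{lemma}\label{lmm:step}
Fix $u\in C^2(M;\bbR^m)$. Let $\Phi(x,y)$ be smooth for $x\in M$ and $|y|\le\|u\|_\infty/\sqrt\eta$, possibly depending on $\eta$. Suppose that its $y$-derivatives of orders one to three are bounded independently of $\eta$, and that $\nabla_x\Phi$, $\nabla_x^2\Phi$, $\nabla_x\nabla_y\Phi$ are bounded by $L\in[1,\eta^{-1/2}]$. Put $V(x)=\exp\Phi(x,u(x)/\sqrt\eta)$. Then, uniformly for $x\in M$ and $|v|=1$,
\begin{gather}\label{eq:step}
\frac{\bbE\big[V(F_\xi(x))\,|DF_\xi(x)v|^s\big]}{V(x)}
=1+\eta\Big[s\,v\cdot A(x)v-\nabla f\cdot\nabla_x\Phi+\cG\Phi\Big]+O(L\eta^{3/2}).
\end{gather}
Here the right side is evaluated at $y=u(x)/\sqrt\eta$, and
\[
\cG\Phi=-\frac{Du\,\nabla f}{\sqrt\eta}\cdot\nabla_y\Phi+\frac12B_u:\big(\nabla_y^2\Phi+\nabla_y\Phi\otimes\nabla_y\Phi\big),
\qquad B_u=\bbE\,(Du\,h)\otimes(Du\,h).
\]
\end{lemma}

\begin{proof}
In one step, $x$ changes by $\eta h+O(\eta^2)$ and $y$ changes by $\sqrt\eta\,Du\,h+O(\eta^{3/2})$. Hence $\log V$ changes by
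\[
\sqrt\eta\,\nabla_y\Phi\cdot Du\,h+\eta\Big(h\cdot\nabla_x\Phi+\tfrac12\nabla_y^2\Phi:(Du\,h)^{\otimes2}\Big)+O(L\eta^{3/2}).
\]
Expand the exponential of this quantity to second order, multiply by $|DF_\xi v|^s=1+s\eta\,v\cdot Dh\,v+O(\eta^2)$, and take expectations.
\end{proof}

The weights near a saddle are built from two quadratic forms. For a strict saddle $z$, let $A=A(z)$ and $B=\bbE\,h(z;\xi)\otimes h(z;\xi)$. Split the tangent space as $E_+\oplus E_0\oplus E_-$ according to the sign of the eigenvalues of $A$. Subscripts denote the corresponding blocks, and $\Lambda=A_{++}$. We write $Q\succ0$ when $Q$ is symmetric and positive definite.

\begin{lemma}\label{lmm:forms}
Let $z$ be a strict saddle and $\eps>0$.
\begin{enumerate}[(i)]
\item There is $Q\succ0$ on $E_+$ with $Q\Lambda+\Lambda Q-2QB_{++}Q\succ0$ and $\tr(B_{++}Q)>\beta(z)-\eps$.
\item There is $Q\succ0$ on the tangent space with $2QBQ-QA-AQ\succ0$ and $\tr(BQ)<\beta(z)+\eps$.
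\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=\int_0^\infty e^{-t\Lambda}B_{++}e^{-t\Lambda}dt$, so that $\Lambda H+H\Lambda=B_{++}$. If $v\cdot Hv=0$, then $B_{++}^{1/2}e^{-t\Lambda}v=0$ for all $t\ge0$. Each component of $v$ in an eigenspace of $\Lambda$ then lies in $\ker B_{++}$, so $v=0$ by Assumption \ref{ass:noise}. Thus $H\succ0$, and $\frac12\tr(B_{++}H^{-1})=\tr\Lambda=\beta(z)$.

(i). Take $Q=\frac12(H+\delta I)^{-1}$ with $\delta>0$ small. The matrix in question equals $4\delta Q\Lambda Q$.

(ii). For small $\delta>0$ and large $R$, let
\[
P=\begin{pmatrix}H-\delta I&\Lambda^{-1}B_{+0}&0\\ B_{0+}\Lambda^{-1}&RI&0\\0&0&RI\end{pmatrix},
\quad\text{so that}\quad
B-AP-PA=\begin{pmatrix}2\delta\Lambda&0&B_{+-}\\0&B_{00}&B_{0-}\\B_{-+}&B_{-0}&B_{--}-2RA_{--}\end{pmatrix}.
\]
Assumption \ref{ass:noise} gives $B_{00}\succ0$. Taking Schur complements, both matrices are positive definite for large $R$. Put $Q=\frac12P^{-1}$. Then $2QBQ-QA-AQ=2Q(B-AP-PA)Q\succ0$. As $R\to\infty$, we have $P^{-1}\to(H-\delta I)^{-1}\oplus0\oplus0$, which gives the trace bound.
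\end{proof}

\begin{proposition}\label{prop:moments}
For every $\eps>0$, all sufficiently small $\eta$ and all $n\ge0$:
\begin{enumerate}[(i)]
\item $Z_n\le e^{C\ell}e^{(\gamma(s)+\eps)n\eta}$.
\item If $z$ is a fixed strict saddle and $e$ is a unit eigenvector of $A(z)$ for the eigenvalue $\alpha(z)$, then $\bbE|J_n(z)e|^s\ge c\,e^{(s\alpha(z)-\beta(z)-\eps)n\eta}$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to prove both claims with a fixed multiple of $\eps$ in place of $\eps$.

(i). We first construct a weight near a strict saddle $z$. Take coordinates $(x_+,x')\in E_+\oplus(E_0\oplus E_-)$, centered and orthonormal at $z$. By the center-stable manifold theorem \cite{kelley}, there is a $C^3$ function $\vartheta$ with $\vartheta(0)=0$ and $D\vartheta(0)=0$ such that $-\nabla f$ is tangent to the graph $x_+=\vartheta(x')$ near $z$. Put $u_z=x_+-\vartheta(x')$ near $z$, and extend it to a $C^3$ function on $M$. Since $Du_z\nabla f$ vanishes on the graph, near $z$ we have
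\[
-Du_z\nabla f=\Lambda(x)u_z,
\]
where $\Lambda(x)$ is continuous and $\Lambda(z)=\Lambda$. Moreover $B_{u_z}(z)=B_{++}$.

Take $Q$ from Lemma \ref{lmm:forms}(i), and put
\[
q=y\cdot Qy,\qquad \Phi_z(y)=-p\log(1+q/p),\qquad \omega=(1+q/p)^{-1}\le1 .
\]
Then
\[
\cG\Phi_z=-2\omega\,y\cdot Q\Lambda(x)y-\omega\tr(B_{u_z}Q)+2(1+1/p)\,\omega^2\,y\cdot QB_{u_z}Qy .
\]
By the strict inequalities in the lemma, there are $\kappa>0$ and a neighborhood $U_z$ of $z$ on which $\cG\Phi_z\le-\omega(\beta(z)-\eps+\kappa q)$ for all large $p$. Fix such a $p$ with $\kappa p\ge\beta(z)$. Then $\cG\Phi_z\le-\beta(z)+\eps$. After shrinking $U_z$,
\begin{gather}\label{eq:local}
s\alpha(x)+\cG\Phi_z\le\gamma(s)+2\eps\quad\text{on }U_z .
\end{gather}
At a critical point that is not a strict saddle we have $\beta(z)=0$, and \eqref{eq:local} holds near $z$ with $\Phi_z=0$.

Next we glue these weights. Cover the compact critical set by finitely many $U_z$. Take smooth $\chi_z\ge0$ supported in $U_z$, whose sum is at most $1$ on $M$ and equals $1$ near the critical set. Let $u=(u_z)_z$, $y=(y_z)_z$, and
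\[
\Phi(x,y)=\sum_z\chi_z(x)\Phi_z(y_z)+Kf(x).
\]
At each point, $\cG\Phi$ is a convex function of the $y$-derivatives of $\Phi$ that vanishes at zero. Hence $\cG\Phi\le\sum_z\chi_z\cG\Phi_z$. Also $1-\sum_z\chi_z\le C|\nabla f|^2$, and $|\Phi_z|\le C\log(1/\eta)$ for $|y|\le\|u\|_\infty/\sqrt\eta$. By \eqref{eq:local}, the bracket in \eqref{eq:step} is at most
\begin{gather}\label{eq:glue}
\gamma(s)+2\eps+C\log(1/\eta)\,|\nabla f|\sum_z|\nabla\chi_z|-(K-C)|\nabla f|^2 .
\end{gather}
By Young's inequality, \eqref{eq:glue} is at most $\gamma(s)+3\eps$ when $K$ is a large multiple of $\log^2(1/\eta)$. If there are finitely many critical points, we take the $U_z$ disjoint. Then each $\chi_z$ is constant near each critical point, so $|\nabla\chi_z|\le C|\nabla f|$, and a large multiple of $\log(1/\eta)$ suffices.

In both cases Lemma \ref{lmm:step} applies with $L=C\ell$, and $\max V/\min V\le e^{C\ell}$. For small $\eta$, iterating \eqref{eq:step} gives
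\[
\bbE\big[V(X_n(x))|J_n(x)v|^s\big]\le e^{(\gamma(s)+4\eps)n\eta}\,V(x),
\]
which proves (i).

(ii). We use coordinates centered and orthonormal at $z$. In them \eqref{eq:structure} keeps its form, with $\bbE h(x)=Ax+O(|x|^2)$. Put $y=x/\sqrt\eta$, and let $(y',v')=(F_\xi(x)/\sqrt\eta,\,DF_\xi(x)v)$. Let $g(y,v)$ be a fixed function, smooth for $v\ne0$. Taylor expansion gives
\begin{gather}\label{eq:ou}
\bbE g(y',v')=g+\eta\cL g+O(\eta^{3/2}),\qquad \cL=Ay\cdot\nabla_y+\tfrac12B:\nabla_y^2+Av\cdot\nabla_v,
\end{gather}
uniformly for bounded $y$ and $|v|=1$.

Take $Q$ from Lemma \ref{lmm:forms}(ii), and put $q=y\cdot Qy$ and $r=\tr(BQ)$. For some $\kappa>0$,
\[
\cL e^{-q}\ge(\kappa q-r)e^{-q}.
\]
Write $\alpha=\alpha(z)$, and let $\Pi$ be the orthogonal projection onto the corresponding eigenspace. Put
\[
\pi(v)=|\Pi v|^2/|v|^2,\qquad \zeta(v)=\alpha-v\cdot Av/|v|^2\ge0 .
\]
Then $\cL\pi=2\zeta\pi$ and $\cL|v|^s=s(\alpha-\zeta)|v|^s$. Where $\pi\le1/2$, the function $\zeta$ has a positive lower bound. We can therefore fix an integer $m\ge s$ such that $(2m-s)\zeta\ge r+\eps$ there. Define
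\[
\phi=e^{-q}\pi^m,\qquad g=|v|^s(\phi-\tau),\qquad a=s\alpha-r-\eps,
\]
with $\tau>0$ chosen below. For $|v|=1$ we obtain
\begin{gather}\label{eq:sub}
\cL g-ag\ge\phi\,\big(\eps+\kappa q+(2m-s)\zeta\big)-\tau(r+\eps).
\end{gather}

We claim that the right side is at least $\eps\tau$ on $\{\phi\ge\tau\}$. This is clear if $\kappa q+(2m-s)\zeta\ge r+\eps$. Otherwise $q\le(r+\eps)/\kappa$ and $\pi\ge1/2$, so $\phi\ge\phi_0:=2^{-m}e^{-(r+\eps)/\kappa}$. The claim then holds with $\tau=\eps\phi_0/(r+2\eps)\le1/2$.

On $\{\phi\ge\tau\}$ the variable $y$ is bounded. For small $\eta$, \eqref{eq:ou} and \eqref{eq:sub} give $\bbE g(y',v')\ge(1+a\eta)g(y,v)$ on this set, first for $|v|=1$ and then for all $v\ne0$ by homogeneity. Let $g_+$ be the positive part of $g$, extended by zero outside the chart. It follows that
\[
\bbE g_+(y',v')\ge(1+a\eta)g_+(y,v)
\]
everywhere. Iterate this inequality from $(0,e)$, where $g_+\ge1/2$. Since $g_+\le|v|^s$, and lengths in the chart are comparable to lengths on $M$, we get $\bbE|J_n(z)e|^s\ge c(1+a\eta)^n$. Finally $a>s\alpha(z)-\beta(z)-2\eps$, which proves (ii).
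\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
(i). Fix $a\ne0$ with $\gamma(s)<a<\gamma(s)+\eps$. Apply Proposition \ref{prop:moments}(i) with $(a-\gamma(s))/2$ in place of $\eps$. We find $N$ with $1\le N\eta\le C\ell$ such that the term $CZ_N$ in Lemma \ref{lmm:norm}(i) is at most $\rho/2$, where $\rho=e^{aN\eta}$. With $\tau=\frac12\min\{1,\rho\}$, that lemma gives
\[
\|S^N\varphi\|_{C^s}\le\rho\|\varphi\|_{C^s}+e^{C\ell}\|\varphi\|_\infty .
\]
Since $S$ contracts the supremum norm and $|\log\rho|\ge|a|$, iteration yields
\[
\|S^{jN}\|_s\le\rho^j+e^{C\ell}\sum_{i<j}\rho^i\le e^{C\ell}(1+\rho^j).
\]
The same lemma gives $\|S^i\|_s\le e^{C\ell}$ for $i<N$, and (i) follows.

(ii). We have $\|S^n\|_s\ge1$ because $S1=1$. This proves the lower bound if $\gamma(s)\le0$. Otherwise $\gamma(s)$ is attained at a strict saddle, and we combine Lemma \ref{lmm:norm}(ii) with Proposition \ref{prop:moments}(ii). The inner limit in \eqref{eq:rate} exists by submultiplicativity, and the two bounds give \eqref{eq:rate}.

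(iii). Nondegenerate minima are isolated critical points, so the strict saddles form a compact set and $s_*$ is attained. If $s<s_*$, then $s\alpha-\beta<0$ at every critical point, so $\gamma(s)<0$. If $s>s_*$, then $\gamma(s)>0$. Apply (i) or (ii) with $\eps=|\gamma(s)|/2$.
\end{proof}

\begin{remark}\label{rmk:nonoise}
Assumption \ref{ass:noise} cannot be dropped. Suppose that $\nu$ has finite support and that the strict saddle $z$ is critical for every sample. Then $\bbE J_n(z)=(I+\eta A(z))^n$. For $s\ge1$, Jensen's inequality and Lemma \ref{lmm:norm}(ii) give $\|S^n\|_s\ge c(1+\eta\alpha(z))^{sn}$, so the gain $\beta(z)$ is lost. This applies in particular to deterministic gradient descent.
\end{remark}

\begin{remark}
The lower bounds concern the operator norm. When it is unbounded, the uniform boundedness principle gives a single $\varphi\in C^s$ with $\sup_n\|S^n\varphi\|_{C^s}=\infty$. We do not claim that $\varphi$ can be taken infinitely smooth. We also do not decide whether the norms are bounded at $s=s_*$.
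\end{remark}

\subsection{An example with two samples}
Let $f$ be smooth with $x\cdot\nabla f>0$ on $\partial M$. Suppose that it has finitely many critical points, each with simple Hessian eigenvalues. Choose one of the two losses $f(x)\pm b\cdot x$ with equal probability. For almost every small $b\in\bbR^d$, no Hessian eigenvector at a critical point is orthogonal to $b$, so both assumptions hold. Thus one random bit per step gains the whole trace $\beta$, in any dimension. By Theorem \ref{thm:sgd}(ii), a larger finite training set satisfying the assumptions gains no more.

For instance, take $f(x)=(x^2-1)^2/4$ on $M=[-2,2]$ and $0<b\le1$. Then $\gamma(s)=\max\{s-1,-2s\}$ and $s_*=1$. Every H\"older norm of order below one stays bounded by a power of $1/\eta$. On $C^6$, the space used for the second order approximation in \cite{fll}, the limiting growth rate is exactly $5$.

\section{Regularity of the semigroups from online PCA}\label{sec:pca}
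Let $d\ge2$, let $\xi\sim\nu$ be a random vector in $\bbR^d$, and let $\Sigma=\bbE\xi\xi^T$. Denote the eigenvalues of $\Sigma$ by $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $e_1,\dots,e_d$. Oja's algorithm \cite{oja} is the chain on $M=\bbS^{d-1}$ given by
\begin{gather}
w^n=X_n(w^0)=\frac{G_nw^0}{|G_nw^0|},\qquad G_n=(I+\eta\xi_{n-1}\xi_{n-1}^T)\cdots(I+\eta\xi_0\xi_0^T).
\end{gather}

\begin{assumption}\label{ass:pca}
The vector $\xi$ is bounded, and $\bbP\big((e\cdot\xi)(e'\cdot\xi)\ne0\big)>0$ for any two orthogonal eigenvectors $e,e'$ of $\Sigma$.
\end{assumption}

The second condition holds whenever the support of $\nu$ is not contained in a union of two hyperplanes. For example, it holds if the support contains $2d-1$ vectors, any $d$ of which are linearly independent.

\subsection{The semi-groups and their growth rates}
The chain has the form \eqref{eq:structure} with
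\[
h(w;\xi)=(I-ww^T)\xi\xi^Tw,\qquad f(w)=-\tfrac12w\cdot\Sigma w.
\]
For a unit vector $v\perp w$ we have $v\cdot A(w)v=v\cdot\Sigma v-w\cdot\Sigma w$.

\begin{theorem}\label{thm:pcarate}
Suppose Assumption \ref{ass:pca} holds and $\nu$ has finite support. For every $s>0$,
\[
\lim_{\eta\to0}\lim_{n\to\infty}\frac1{n\eta}\log\|S^n\|_s
=\max_{1\le j\le d}\Big(s(\lambda_1-\lambda_j)-\sum_{i<j}(\lambda_i-\lambda_j)\Big).
\]
In particular, if $\lambda_1>\lambda_2$ and $s>1$, then $\|S^n\|_s$ grows exponentially in $n$ for every sufficiently small $\eta$.
\end{theorem}

\begin{proof}
The critical points of $f$ are the unit eigenvectors of $\Sigma$. If $w$ has eigenvalue $\lambda_j$, then $A(w)$ has the eigenvalues $\lambda_i-\lambda_j$, $i\ne j$. Its eigenvectors are the eigenvectors $e\perp w$ of $\Sigma$, and $e\cdot h(w;\xi)=(e\cdot\xi)(w\cdot\xi)$. Hence Assumption \ref{ass:noise} holds and \eqref{eq:rate} applies. For $j\ge2$, the displayed term is $s\alpha(e_j)-\beta(e_j)$. The term $j=1$ is zero, while $s\alpha(e_1)-\beta(e_1)\le0$. This proves the formula. The term $j=2$ equals $(s-1)(\lambda_1-\lambda_2)$, which gives the last claim.
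\end{proof}

\begin{remark}
An elliptic diffusion approximation does not see this growth. If $L$ is a smooth elliptic generator on the sphere, then parabolic smoothing and the $L^\infty$ contraction give $\sup_{t\ge1}\|e^{tL}\|_s<\infty$ for every $s$.
\end{remark}

\subsection{The uniform H\"older estimate}
Below the threshold, we can determine the dependence on $\eta$ up to a constant factor. The data set need not be finite here.

\begin{theorem}\label{thm:holder}
Suppose Assumption \ref{ass:pca} holds, $\lambda_1>\lambda_2$ and $0<s<1$. There exist $\eta_0,c,C>0$ such that for all $\eta\le\eta_0$:
\begin{enumerate}[(i)]
\item (Regularity) $c\,\eta^{-s/2}\le\sup_{n\ge0}\|S^n\|_s\le C\eta^{-s/2}$.
\item (Anti-concentration) If $w^0$ is uniform on the sphere and independent of the data, then for all $n\ge0$, all unit vectors $e$ and all $r>0$,
\[
\bbP\big(|e\cdot w^n|\le r\big)\le C\,(r/\sqrt\eta)^s .
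\]
\end{enumerate}
\end{theorem}

The weight in the proof is built from negative moments of a Gaussian variable. These are finite exactly for exponents below one.

\begin{lemma}\label{lmm:pca}
Under the assumptions of Theorem \ref{thm:holder}, and for small $\eta$,
\[
\bbE|J_N(w)v|^s\le C\eta^{-s/2}
\]
for all orthogonal unit vectors $w,v$ and all bounded stopping times $N$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be a standard normal variable. For $0<p<1$, $y\in\bbR$ and $b>0$, put
\[
\psi_p(y,b)=\bbE\,|y+\sqrt b\,\mathcal N|^{-p}.
\]
Split $|\cdot|^{-p}$ into a compactly supported integrable part and a smooth part. For $b$ in a compact subset of $(0,\infty)$, this gives
\begin{gather}\label{eq:psibounds}
\psi_p\ge c(1+|y|)^{-p},\qquad|\partial_y^k\psi_p|\le C_k(1+|y|)^{-p-k},\quad k\ge0.
\end{gather}
Let primes denote $y$-derivatives. The heat equation and the scaling $\psi_p(ty,t^2b)=t^{-p}\psi_p(y,b)$ give
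\begin{gather}\label{eq:psieq}
\partial_b\psi_p=\tfrac12\psi_p'',\qquad y\psi_p'+b\psi_p''=-p\psi_p .
\end{gather}
Fix $s'\in(s,1)$, and put $\psi=\psi_s+\psi_{s'}$ and $\mu=\psi_{s'}/\psi\le1$. For $|y|\le\eta^{-1/2}$, \eqref{eq:psibounds} implies
\begin{gather}\label{eq:mu}
\mu\ge c\,\eta^{(s'-s)/2},\qquad|\psi''/\psi|\le C(1+|y|)^{-2}\le C\mu .
\end{gather}

Take $u(w)=w_1:=e_1\cdot w$, and write $\Delta=\lambda_1-\lambda_2$. Then
\[
-Du\,\nabla f=a(w)u,\qquad a(w):=\lambda_1-w\cdot\Sigma w\ge\Delta(1-w_1^2).
\]
The critical points other than $\pm e_1$ form a compact subset of $\{w_1=0\}$. On it $B_u>0$, by Assumption \ref{ass:pca}. Choose a smooth positive function $b$ on the sphere that equals $B_u/(2a)$ near this subset. Apply Lemma \ref{lmm:step} to
\[
\Phi(w,y)=\log\psi(y,b(w))+Kf(w),
\]
where $K$ is a constant to be chosen, so that $L$ is independent of $\eta$. By \eqref{eq:psieq}, the bracket in \eqref{eq:step} equals
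\begin{gather}\label{eq:bracket}
-s(\lambda_1-v\cdot\Sigma v)-(s'-s)a\mu-K|\nabla f|^2+\varrho\,\frac{\psi''}{\psi},
\qquad\varrho:=\tfrac12B_u-ab-\tfrac12\nabla f\cdot\nabla b .
\end{gather}
The first three terms are nonpositive. We distinguish two regions.

If $w_1^2\ge1/2$, then $(e_1\cdot v)^2\le1/2$, so the first term is at most $-s\Delta/2$. The last term is $O(\eta)$, by \eqref{eq:mu} with $y=w_1/\sqrt\eta$.

If $w_1^2\le1/2$, then $a\ge\Delta/2$, and the choice of $b$ gives $|\varrho|\le C|\nabla f|$. For a sufficiently large constant $K$, the last term is therefore at most
\[
C|\nabla f|\mu\le\tfrac14(s'-s)\Delta\mu+K|\nabla f|^2 .
\]

In both regions \eqref{eq:bracket} is at most $-c\,\eta^{(s'-s)/2}$. Since $s'-s<1$, its contribution dominates the error in \eqref{eq:step} for small $\eta$. Hence $V(X_n(w))|J_n(w)v|^s$ is a supermartingale. By \eqref{eq:psibounds}, $c\,\eta^{s/2}\le V\le C$, and optional stopping finishes the proof.
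\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
(i). Let $\theta_n$ be the angle between $X_n(w)$ and $X_n(\tilde w)$. We claim that
\begin{gather}\label{eq:angle}
\bbE\theta_n^s\le C\eta^{-s/2}\theta_0^s\quad\text{for all }n .
\end{gather}
We may assume $0<\theta_0\le\pi/4$. Let $v\perp w$ and $\tilde v\perp\tilde w$ be unit vectors in the plane spanned by $w$ and $\tilde w$. Let $D_n$ be the factor by which $G_n$ multiplies areas in this plane. Then $|J_n(w)v|=D_n/|G_nw|^2$, and likewise for $\tilde w$. Therefore
\[
\frac{\sin\theta_n}{\sin\theta_0}=\frac{D_n}{|G_nw|\,|G_n\tilde w|}=|J_n(w)v|^{1/2}\,|J_n(\tilde w)\tilde v|^{1/2}.
\]
Let $N$ be the minimum of $n$ and the first time at which the angle exceeds $\pi/4$. One step changes the angle by $O(\eta)$, so $\theta_N\le\pi/2$ and $\theta_n\le C\sin\theta_N$. The identity at time $N$, the Cauchy--Schwarz inequality and Lemma \ref{lmm:pca} give \eqref{eq:angle}. The upper bound follows, because $|S^n\varphi(w)-S^n\varphi(\tilde w)|\le C\|\varphi\|_{C^s}\bbE\theta_n^s$.

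For the lower bound, fix a large $R$ and let $w$ be one of the two points
\[
w_\pm=\pm R\sqrt\eta\,e_1+\sqrt{1-R^2\eta}\;e_2 .
\]
Put $Y_i=(1+\eta\lambda_1)^{-i}G_iw$ and $\Gamma=(1+\eta\lambda_1)^{-1}(I+\eta\Sigma)$. Then $\|\Gamma\|=1$ and $|\Gamma^iw-w_1e_1|\le e^{-ci\eta}$. The vectors $Y_{i+1}-\Gamma Y_i$ are martingale differences of length at most $C\eta|Y_i|$. Hence $m_j=\bbE|Y_j-\Gamma^jw|^2$ satisfies
\[
m_j\le C\eta^2\sum_{i<j}\big(R^2\eta+e^{-ci\eta}+m_i\big).
\]
For $n=\lceil\eta^{-3/2}\rceil$, Gronwall's inequality gives $m_n\le C\eta(1+R^2\sqrt\eta)$. Thus $\bbE|Y_n-w_1e_1|\le C\sqrt\eta$ when $\eta$ is small in terms of $R$, with $C$ independent of $R$. After normalization, $\bbE|X_n(w_\pm)\mp e_1|\le C/R$. For large $R$, the test function $\varphi(w)=e_1\cdot w$ therefore satisfies
\[
S^n\varphi(w_+)-S^n\varphi(w_-)\ge1,
\]
while $|w_+-w_-|=2R\sqrt\eta$. This proves the lower bound.

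(ii). The factors of $G_n$ are symmetric and i.i.d., so $G_n^T$ has the same law as $G_n$. For a nonzero vector $x$, the sign of $x\cdot w^n$ is that of $G_n^Tx\cdot w^0$. A uniformly random hyperplane through the origin separates two vectors with probability equal to their angle divided by $\pi$. If $x$ and $\tilde x$ make the angle $\theta_0$, then \eqref{eq:angle} gives
\begin{gather}\label{eq:wedge}
\bbP\big((x\cdot w^n)(\tilde x\cdot w^n)<0\big)=\bbE\theta_n/\pi\le C\eta^{-s/2}\theta_0^s .
\end{gather}
We may assume $r\le1/(4\sqrt d)$. Let $v_1,\dots,v_{d-1}$ be an orthonormal basis of $e^\perp$. If $|e\cdot w^n|\le r$, then $|v_i\cdot w^n|>1/(2\sqrt d)$ for some $i$. The two vectors $e\pm2\sqrt d\,r\,v_i$ then have scalar products of opposite signs with $w^n$, and their angle is at most $4\sqrt d\,r$. Summing \eqref{eq:wedge} over $i$ proves (ii).
\end{proof}

\begin{remark}
The bound in (ii) has no additive error term, although the noise may be discrete. Since it is uniform in $n$, it also holds for every weak limit point of the laws of $w^n$ or of their time averages.
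\end{remark}

\appendix

\section{Proof of Lemma \ref{lmm:norm}(i)}\label{app:norm}

\begin{proof}[Proof of Lemma \ref{lmm:norm}(i)]
Write $t=n\eta$, $k=\lceil s\rceil-1$ and $\theta=s-k\in(0,1]$. If $M$ is the sphere, extend $\varphi$, $h$ and $R_\eta$ to $\bbR^d$ by composing with $x/|x|$ and multiplying by a radial cutoff, and differentiate on $M$ in a fixed finite atlas.

By \eqref{eq:structure}, the chain rule and Gronwall's inequality, $\|X_n\|_{C^j}\le C_je^{C_jt}$ for every $j$ and every realization. Summing over an orthonormal basis gives $\bbE\|J_n(x)\|^s\le CZ_n$. Moreover,
\[
D^j(\varphi\circ X_n)=D^j\varphi(X_n)[J_n,\dots,J_n]+T_j,
\]
where $T_j$ is a sum of derivatives of $\varphi$ of order less than $j$, evaluated at $X_n$ and multiplied by polynomials in the derivatives of $X_n$.

If $s$ is an integer, it follows that $\|S^n\varphi\|_{C^s}\le CZ_n\|\varphi\|_{C^s}+Ce^{Ct}\|\varphi\|_{C^k}$.

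Suppose that $s$ is not an integer, and let $0<\delta\le1$. For $|x-x'|\le\delta$,
\[
|X_n(x)-X_n(x')|\le C\big(\|J_n(x)\|+e^{Ct}\delta\big)|x-x'| .
\]
At such a pair, the $\theta$-H\"older quotient of $D^k(\varphi\circ X_n)$ is therefore at most
\[
C\big(\|J_n(x)\|^s+e^{Ct}\delta^\theta\big)\|\varphi\|_{C^s}+Ce^{Ct}\|\varphi\|_{C^k}.
\]
At a pair with $|x-x'|>\delta$, it is at most $Ce^{Ct}\delta^{-\theta}\|\varphi\|_{C^k}$. We take expectations for each fixed pair, and then the supremum over pairs.

In both cases we have obtained
\[
\|S^n\varphi\|_{C^s}\le C\big(Z_n+e^{Ct}\delta^\theta\big)\|\varphi\|_{C^s}+Ce^{Ct}\delta^{-\theta}\|\varphi\|_{C^k},
\]
where we may assume $C\ge1$. Choose $\delta$ so that $Ce^{Ct}\delta^\theta=\tau/2$. Then apply the interpolation inequality
\[
\|\varphi\|_{C^k}\le\kappa\|\varphi\|_{C^s}+C'\kappa^{-k/\theta}\|\varphi\|_\infty,\qquad0<\kappa\le1,
\]
with $\kappa$ determined by $Ce^{Ct}\delta^{-\theta}\kappa=\tau/2$. Both $1/\delta$ and $1/\kappa$ are bounded by a constant times a fixed power of $e^t/\tau$, and the claim follows.
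\end{proof}

\end{document}
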